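# The Optimal Trust Region for On-Policy Reinforcement Learning Grows Linearly with the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy algorithms must decide how far to move the policy after each batch of $N$ trajectories. Importance sampling suggests that the trajectory KL divergence of an update should not exceed about $\ln N$, and this has been proposed as a scaling law for Proximal Policy Optimization (PPO). We determine the optimal law. For general episodic MDPs and a broad family of smooth policy classes, we find the minimax improvement attainable from $K$ batches of $N$ trajectories under a KL threshold $\delta$, up to absolute constants. Below a critical batch size, the optimal threshold is linear in $N$. When every episode carries about the same Fisher information, the critical batch size scales as the square root of the number of parameters. An optimal update can then be so large that evaluating it by importance sampling would take exponentially many trajectories, and yet it improves the return with high probability. The reason is a new improvement bound, in which divergence caused by sampling noise costs only a small fraction of what trust region theory charges for it. A plain gradient step attains the optimum. In the long-horizon mixing regime, a linear threshold is necessary in every environment and for every well-conditioned smooth policy class.

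## 1 INTRODUCTION

On-policy reinforcement learning is used to train robot controllers and to fine-tune language models. In both cases the learner collects a batch of trajectories, often far smaller than the number of parameters, and must decide how much to change the policy. Trust region theory [Kakade and Langford, 2002, Schulman et al., 2015] subtracts a divergence penalty from a surrogate gain, and PPO [Schulman et al., 2017] imitates the resulting constraint by clipping. Neither says how the size of the region should depend on the amount of data.

Bouftini and Benzaouia [2026] take up this question. They stop PPO when the KL divergence between trajectory distributions reaches a threshold $\delta$. Importance sampling needs roughly $\exp(D_{\mathrm{KL}})$ samples [Chatterjee and Diaconis, 2018], so they require

$$D_{\mathrm{KL}}(P^{\pi'}\,\|\,P^{\pi})\le \ln (N/c_0) \tag{1}$$

for a constant $c_0$, and obtain a threshold that is logarithmic in $N$.

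However, (1) is a condition for *evaluating* the new policy, and the learner only needs the new policy to be *better*. The experiments of that paper hint at the difference: they succeed with $N=16$ and $\delta=10$, although $e^{10}$ exceeds $22{,}000$. In this work we ask how much improvement any algorithm can guarantee under a given threshold, and we answer up to absolute constants.

The answer rests on one observation. With a small batch, almost all the divergence of an update comes from sampling noise. The expected return depends only on the average, over batches, of the new trajectory distributions. This average stays close to the noiseless distribution unless one episode can detect the noise, and an episode that spreads its information over many directions is a poor detector. We prove this even when the environment chooses its states in response to earlier actions.

Our contributions are the following. Here $g$ is the gradient norm, and $C\le D$ bound the top eigenvalue and the trace of the Fisher information in one episode.

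- We prove an improvement bound in which noise costs $\sqrt{CD}/N$, in place of the $D/N$ of the standard analysis. It has no horizon factor and needs no mixing (Theorems 1 and 2).
- We determine the minimax improvement for all $N$, $K$ and $\delta$. For one batch with $N\le\sqrt{CD}/g^2$, the optimal threshold is of order $g^4N/C$ (Theorem 3).
- We show that (1) is polynomially suboptimal for every well-conditioned smooth policy class in the long-horizon mixing regime, even if the update may leave the class (Theorem 4).

## 2 BACKGROUND AND NOTATION

We consider an episodic MDP with horizon $T$ and arbitrary state and action spaces. The return $R\in[0,1]$ is any function, possibly randomized, of the trajectory $\tau=(s_0,a_0,\dots,s_T)$. The policies $\pi_\theta(a\mid s)$, $\theta\in\mathbb R^d$, have positive densities that are differentiable in $\theta$. We write $P_\theta$ for the trajectory distribution and $J(\theta)=\mathbb E_\theta R$. The notation $\lesssim$ and $\asymp$ hides absolute constants only.

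Let $\mathbb E_a$ denote expectation over $a\sim\pi_\theta(\cdot\mid s)$. The score $\psi=\nabla_\theta\ln\pi_\theta(a\mid s)$ is assumed, as usual, to satisfy $\mathbb E_a\psi=0$. Define

$$F_\theta(s)=\mathbb E_a[\psi\psi^\top],\qquad F_\theta(\tau)=\sum_{t<T}F_\theta(s_t),\qquad S=\sum_{t<T}\psi_t .$$

The mean of $F_\theta(\tau)$ is the Fisher matrix of $P_\theta$. Fix numbers $1\le C\le D$ and put

$$\Lambda=\sqrt{CD},\qquad \kappa=\sqrt{C/D}.$$

The following assumptions are made for all $\theta$ and $\theta'$.

**Assumption 1** (Scale). $D_{\mathrm{KL}}(P_\theta\|P_{\theta'})\le\frac12\|\theta-\theta'\|^2$ and $\mathbb E_\theta F_\theta(\tau)\preceq I$.

**Assumption 2** (Information in one episode). Almost surely, $F_\theta(\tau)\preceq CI$ and $\operatorname{tr}F_\theta(\tau)\le D$.

**Assumption 3** (Regularity of one step). At every state:

(a) $\mathbb E_a\big[e^{\|\psi\|/\sqrt C}\,\psi\psi^\top\big]\preceq16\,F_\theta(s)$.

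(b) For every action and every $h$ with $\|h\|^2\le1/C$,
$$\Big|\ln\frac{\pi_{\theta+h}(a\mid s)}{\pi_\theta(a\mid s)}-\langle h,\psi\rangle\Big|\le h^\top F_\theta(s)h+\frac{\kappa\|h\|^2}{\sqrt T}.$$

Assumption 1 fixes the units of $\theta$. In coordinates where the Fisher matrix is $I$, the gradient is the natural gradient. In Assumption 2, $D$ is an effective number of parameters and $C$ is a max-to-average ratio. The quotient $D/C$ measures how many directions one episode probes. The assumption can be weakened to hold with high probability, and in long, mixing episodes it then holds with $C=2$ and $D=2d$ (Appendix C).

Assumption 3 covers the following classes, as checked in Appendix A:

- log-linear softmax policies with $\|\psi\|^2\le C$;
- Gaussian policies with fixed covariance, mean affine in $\theta$, and $\operatorname{tr}F_\theta(s)\le C$;
- any policy, such as a neural network, with $\|\psi\|^2\le C$ and $\|\nabla^2\ln\pi_\theta\|\le2\kappa/\sqrt T$.

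The first two need no condition on the horizon. The third applies at long horizons, where the scaling in Assumption 1 makes the Hessian $O(1/T)$.

Given $N$ trajectories from $P_\theta$, the REINFORCE step [Williams, 1992] is

$$\theta'=\theta+\eta\hat g,\qquad \hat g=\frac1N\sum_{j=1}^N\big(R_j-\tfrac12\big)S_j . \tag{2}$$

This is also the first epoch of full-batch PPO with advantage $R-\frac12$. With $g=\|\nabla J(\theta)\|$,

$$\mathbb E\,D_{\mathrm{KL}}(P_\theta\|P_{\theta'})\le\tfrac12\,\mathbb E\|\eta\hat g\|^2\le\tfrac12\eta^2\big(g^2+D/N\big). \tag{3}$$

The standard analysis [Papini et al., 2022, Yuan et al., 2022] uses the smoothness of $J$ and pays for all of this displacement:

$$\mathbb EJ(\theta')\ge J(\theta)+\eta g^2-O\big(\eta^2(g^2+D/N)\big). \tag{4}$$

Optimizing (4) gives a gain of order $g^2\min\{1,Ng^2/D\}$. The resulting step has divergence $O(g^2)$, whatever the batch size.

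## 3 METHODOLOGY

### 3.1 THE COST OF NOISE IN AN UPDATE

We first describe the perturbations that turn out to be cheap.

**Definition 1.** *A random vector $\zeta$ is* $\rho$-diffuse *if, for every unit vector $v$,*

$$\mathbb E\langle v,\zeta\rangle^2\le\rho^2,\qquad \mathbb E\langle v,\zeta\rangle^4\le C\rho^4,\qquad \mathbb E\big[\|\zeta\|^2\,\mathbf 1\{\|\zeta\|^2>D\rho^2\}\big]\le C\rho^2 .$$

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $\zeta_1,\dots,\zeta_N$ be martingale differences, each $\rho$-diffuse given the past, with $\rho\le c_1/\Lambda$. Under Assumptions 1–3, for every $\theta$,*

$$J\Big(\theta+\sum_j\zeta_j\Big)=J(\theta)+B+M,$$

*where $|B|\lesssim N\rho^2\Lambda$ almost surely, $\mathbb EM=0$ and $\mathbb EM^2\lesssim NC\rho^2$.*

Such noise can have KL divergence of order $N\rho^2D$, and its cost is only $\kappa$ times that amount. The theorem holds for every return, so it also places the *mixture* of the perturbed trajectory distributions within total variation $O(N\rho^2\Lambda)$ of $P_\theta$. Each component of the mixture may be almost singular to $P_\theta$.

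The difficulty is that the environment is adaptive. Early actions reveal something about the noise, and later states can be chosen to probe exactly that direction. The next lemma controls this effect.

**Lemma 1.** *Let $(Y_t)_{t\le T}$ be a square-integrable vector martingale, and let $A_t$ be bounded, adapted, positive semidefinite matrices. Then*

$$\mathbb E\sum_{t<T}Y_t^\top A_tY_t\le\mathbb E\Big[Y_T^\top\Big(\sum_{t<T}A_t\Big)Y_T\Big].$$

We apply it with $A_t=F_\theta(s_t)$ and with $Y_t$ an unnormalized posterior mean of the noise. In effect, the environment is given from the start everything that the episode will reveal. That is a single vector, and an episode can spend at most $C$ units of information along it.

### 3.2 POLICY IMPROVEMENT WITHOUT IMPORTANCE SAMPLING

Each trajectory contributes a diffuse vector to the error of $\hat g$. This yields a replacement for (4).

**Theorem 2.** *There are absolute constants $c_2,L>0$ such that, under Assumptions 1–3, the step (2) with $0<\eta\le c_2N/\Lambda$ satisfies*

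$$J(\theta')=J(\theta)+\eta g^2+B+M,$$

*where*

$$|B|\le L\eta^2\Big(g^2+\frac{\sqrt{CD}}N\Big)\ \text{ a.s.},\qquad\mathbb EM=0,\qquad\mathbb EM^2\le\frac{LC\eta^2}N. \tag{5}$$

The two terms in the bound on $B$ are equal at the *critical batch size*

$$N_c=\sqrt{CD}\,/\,g^2 .$$

Take $\eta=c\min\{1,N/N_c\}$ for a small absolute constant $c$. The expected gain is then at least $\eta g^2/2$, and Chebyshev's inequality gives

$$\Pr\big(J(\theta')<J(\theta)+\eta g^2/4\big)\lesssim\frac{C}{Ng^4}. \tag{6}$$

### 3.3 PRACTICAL CONSEQUENCES

For $N\le N_c$, the guaranteed gain exceeds that of (4) by the factor $\sqrt{D/C}$. A gain of order $g^2$ is reached with $N_c$ trajectories, although the variance of $\hat g$ may not fall to $g^2$ until $N\asymp D/g^2$.

The same factor carries over to convergence rates. Let $\varepsilon\le1$, $N\le\Lambda/\varepsilon^2$ and $\eta=cN\varepsilon^2/\Lambda$. Summing (5) over $K$ iterations gives

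$$\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac2{\eta K}+\frac{2L\eta\Lambda}N .$$

Unmodified REINFORCE therefore reaches an $\varepsilon$-stationary policy with $O(\sqrt{CD}/\varepsilon^4)$ trajectories, where (4) gives $O(D/\varepsilon^4)$.

## 4 RESULTS

### 4.1 SCALING LAW

A *problem* consists of an MDP, a policy class satisfying Assumptions 1–3, and a starting point with $\|\nabla J(\theta_0)\|=g$. For $k=0,\dots,K-1$, a *learner* draws $N$ trajectories from $\pi_{\theta_k}$ and chooses $\theta_{k+1}$ by any randomized function of all its data. It may know everything about the problem except the rewards. It *respects the threshold* $\delta$ if $\mathbb E\,D_{\mathrm{KL}}(P_{\theta_k}\|P_{\theta_{k+1}})\le\delta$ for every $k$ and every problem. Define

$$G_K(N,\delta)=\sup_{\text{learners respecting }\delta}\ \inf_{\text{problems}}\ \mathbb EJ(\theta_K)-J(\theta_0).$$

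**Theorem 3.** *Let $1\le C\le D$ and $0<g\le1/128$.*

*(i) For all $N,K\ge1$ and $\delta>0$,*

$$G_K(N,\delta)\asymp\min\left\{g^2,\ \ \frac{g^4KN}{\sqrt{CD}},\ \ gK\sqrt\delta,\ \ g^2\sqrt{\frac{K^3N\delta}{D}}\right\}. \tag{7}$$

*The rate is attained by Algorithm 1 (Appendix B), which for $K=1$ is the step (2).*

*(ii) There is an absolute constant $L'$ for which the following holds. Let $K=1$, $L'g^4N\le\sqrt{D/C}$ and $\delta\ge L'g^4N/C$. A learner whose update always has divergence at least $\delta$ has negative expected improvement on some problem.*

*Both statements also hold with the arguments of the divergence exchanged.*

For one batch, (7) can be rewritten as

$$G_1(N,\delta)\asymp g^2\min\Big\{1,\frac N{N_c}\Big\}\min\Big\{1,\sqrt{\frac\delta{\delta^\star}}\Big\},\qquad \delta^\star=\begin{cases}g^4N/C,&N\le N_c,\\[2pt] g^2+D/N,&N>N_c.\end{cases} \tag{8}$$

Thus $\delta^\star$ is, up to constants, the smallest threshold that loses nothing. It grows linearly in $N$, with a slope that does not involve $D$, and peaks at $g^2\sqrt{D/C}$. Beyond the peak it decreases, because the useful displacement has saturated and less noise comes with it. For $K$ batches with $KN\le N_c$, the corresponding threshold is $g^4N/(CK)$, again linear in $N$.

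A rule that optimizes until the threshold is reached spends all of it. In the range of part (ii), such a rule is constrained from both sides: a threshold well below $\delta^\star$ wastes data, and one well above it can lower the return.

For an example, take $C$ and $g$ constant and $N\asymp\sqrt D$. The gradient step gains a constant amount, with probability $1-O(1/N)$ by (6). Every learner with a constant guaranteed gain needs divergence of order $N$. With a threshold $O(\ln N)$, the guaranteed gain is $O(D^{-1/4}\sqrt{\ln D})$, which tends to zero.

### 4.2 NECESSITY FOR EVERY POLICY CLASS

The converse in Theorem 3 uses one particular policy class. The next result fixes the dynamics and the class arbitrarily, and varies only the return. It uses the direction of the divergence that appears in (1).

**Theorem 4.** *Fix any dynamics and any policy class with $d\ge2$ that satisfy Assumptions 1 and 3. Let $\delta\ge0$ and $\nu\ge1$. Suppose that at $\theta_0$,*

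$$\mathbb E[SS^\top]\succeq\tfrac12I\qquad\text{and}\qquad\mathbb Ee^{|\langle v,S\rangle|}\le4e^{\nu\|v\|^2}\ \text{ whenever }\|v\|^2\le1+\delta. \tag{9}$$

*For $0<g\le c_3/\nu$, with $c_3$ an absolute constant, there is a family of returns, each with $g\le\|\nabla J(\theta_0)\|\le4g$, that has the following property. Consider any procedure mapping $N$ trajectories from $\pi_{\theta_0}$ to a policy $\pi'$, inside or outside the class, with $D_{\mathrm{KL}}(P^{\pi'}\|P_{\theta_0})\le\delta$. On some return in the family,*

$$\mathbb EJ(\pi')-J(\theta_0)\lesssim g^2\sqrt{\frac{\nu N(1+\delta)}d}. \tag{10}$$

Appendix C shows that in the long-horizon mixing regime one may take $C=\nu=2$ and $D=2d$. For $N\le\sqrt d/g^2$, the gradient step then gains at least a constant times $g^4N/\sqrt d$ on every return in the family. By (10), matching it within a constant factor requires

$$1+\delta\gtrsim g^4N .$$

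So condition (1) excludes the optimal updates in the regime for which it was proposed.

## 5 RELATED WORK

**Trust regions and safe steps.** Recent improvement bounds sharpen the dependence on the horizon [Li et al., 2025, Qi et al., 2026]. They concern a fixed pair of policies, and so cannot separate noise from signal. Papini et al. [2022] and Yuan et al. [2022] treat sampling error through bounds of the form (4). Variance reduction improves the exponent of $\varepsilon$ from four to three [Paczolay et al., 2026], but starts from an accurate gradient estimate and so still pays the full variance. Bhattacharjee et al. [2026] study how many samples are needed to come close to the best gain within a given KL budget. We ask which budget is best when samples are scarce.

**Critical batch sizes.** McCandlish et al. [2018] use a quadratic model of the objective, in which noise with covariance $\Sigma$ costs $\operatorname{tr}(H\Sigma)$ for a Hessian $H$. Hilton et al. [2022] and Bansal et al. [2026] study batch scaling in policy optimization. The quadratic model already suggests a step size proportional to $N$, as does the sphere model of evolution strategies [Beyer, 2001]. Weak dependence on dimension has been explained by assuming that $H$ has small trace or few large eigenvalues [Yue et al., 2023, Liang et al., 2026]. Our bound assumes nothing about the return beyond its range, holds at large divergence without a quadratic approximation, and is matched by a converse over all learners.

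**Techniques.** The fact that a mixture of distant distributions can be close to the null is central to minimax testing, where it also produces square roots of the dimension [Ingster and Suslina, 2003]. Theorem 1 establishes this effect for controlled processes, by adding one noise term at a time as in Lindeberg's method. The converses use the change-of-measure argument of Russo and Zou [2016].

## 6 DISCUSSION AND LIMITATIONS

A batch can support an update much larger than any it can evaluate. The size of the trust region is set by how well one episode detects the noise in the update. This gives a linear law below a critical batch size, and a single gradient step of the right length attains it.

Three limitations should be noted. First, the law is a worst case over returns normalized by their range, and we have not optimized the constants. It does not contradict the fit that Bouftini and Benzaouia [2026] report on particular tasks over a finite range of $N$, and we have run no experiments. Second, the positive results concern the step (2). We do not analyze several clipped epochs stopped by an in-sample KL estimate, although the converses apply to them whenever their true divergence respects the threshold. Third, the optimal step uses $g$, $C$ and $D$. The slope $g^4/C$ in (8) therefore remains a constant to be tuned or estimated, and it changes during training.

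## A PROOF OF THEOREMS AND LEMMAS

We use four standard facts. In the first two, $Z$ is a real martingale started at $0$, and $\langle Z\rangle$ is the sum of the conditional variances of its increments.

- **(F1)** $\mathbb E|Z_T|\le3\,\mathbb E\langle Z\rangle^{1/2}$ [Lenglart, 1977].
- **(F2)** $\mathbb EZ_T^4\lesssim\mathbb E\langle Z\rangle^2+\sum_t\mathbb E(Z_{t+1}-Z_t)^4$ [Burkholder, 1973].
- **(F3)** $\mathbb E_Pf\le D_{\mathrm{KL}}(P\|Q)+\ln\mathbb E_Qe^f$ (Donsker–Varadhan).
- **(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $f$ is $\ell$-Lipschitz with mean zero, then $\mathbb Ee^{\lambda f(u)}\le e^{\lambda^2\ell^2/d}$ [Ledoux, 2001].

Fix a base point $\theta$ and drop it from the notation. Trajectories are drawn from $P_\theta$, with filtration $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t)$. For $h\in\mathbb R^d$, put

$$r_t=\frac{\pi_{\theta+h}(a_t\mid s_t)}{\pi_\theta(a_t\mid s_t)},\qquad q_t=r_t-1-\langle h,\psi_t\rangle,\qquad W_t=\prod_{k<t}r_k,\qquad X_t=\frac{\|\psi_t\|}{\sqrt C}.$$

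Then $\mathbb E_aq_t=0$, the process $W_t$ is a martingale, and $J(\theta+h)=\mathbb E[RW_T]$. Define

$$\operatorname{Rem}(h)=J(\theta+h)-J(\theta)-\langle h,\mathbb E[RS]\rangle=\mathbb E\big[R\,(W_T-1-\langle h,S\rangle)\big].$$

**The examples of Section 2.** Assumption 3(a) is immediate when $\|\psi\|^2\le C$. In the Gaussian case, $2X\le4+X^2/4$, and Jensen's inequality gives $\mathbb E_ae^{X^2/4}\le\sqrt2$. Cauchy–Schwarz then gives (a) with constant $\sqrt3\,e^22^{1/4}<16$.

The left side of 3(b) equals $\frac12h^\top F(s)h$ for Gaussian policies. For softmax policies it equals $\ln\mathbb E_ae^{\langle h,\psi\rangle}$, which is at most $h^\top F(s)h$ because $e^z\le1+z+z^2$ for $|z|\le1$. The third example follows from Taylor's theorem.

### A.1 Preliminary lemmas

*Proof of Lemma 1.* By the conditional Jensen inequality, $Y_t^\top A_tY_t\le\mathbb E[Y_T^\top A_tY_T\mid\mathcal F_t]$. Take expectations and sum over $t$. □

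**Lemma 2.** *Under Assumption 3, at every state,*

$$\mathbb E_a\big[e^{X/2}\|\psi\|^2\psi\psi^\top\big]\lesssim C\,F(s),\qquad\operatorname{tr}F(s)\lesssim C,\qquad\mathbb E_ae^{X/2}\lesssim1, \tag{11}$$

*the first in the semidefinite order. If $\|h\|\le1/(4\sqrt C)$, then also*

$$|q|\lesssim e^{X/4}\Big(\langle h,\psi\rangle^2+h^\top F(s)h+\frac{\kappa\|h\|^2}{\sqrt T}\Big), \tag{12}$$

$$\mathbb E_a(r-1)^2\lesssim h^\top F(s)h+\frac{\|h\|^2}T. \tag{13}$$

*Proof.* The first bound in (11) follows from Assumption 3(a) and $x^2e^{x/2}\lesssim e^x$. Taking its trace gives $(\operatorname{tr}F(s))^2\le\mathbb E_a\|\psi\|^4\lesssim C\operatorname{tr}F(s)$, which is the second. For the third,

$$\mathbb E_ae^{X/2}\le e^{1/2}+\mathbb E_a[X^2e^X]\le e^{1/2}+16\operatorname{tr}F(s)/C .$$

Write $r=e^{z+\ell}$ with $z=\langle h,\psi\rangle$. Then $|z|\le X/4$, and $|\ell|\le h^\top F(s)h+\kappa\|h\|^2/\sqrt T\lesssim1$. The identity $q=e^z(e^\ell-1)+(e^z-1-z)$ gives (12).

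Square (12) and apply (11), using $z^4\le\|h\|^2\|\psi\|^2z^2$ and $C\|h\|^2\le1$. This bounds $\mathbb E_aq^2$ by the right side of (13). Since $r-1=z+q$, (13) follows. □

Put $V=\sum_t\mathbb E_a(r_t-1)^2$, the sum being taken along the trajectory.

**Lemma 3.** *Under Assumptions 1 and 3:*

*(a) If $\|h\|\le1/(4\sqrt C)$ and $V\le\frac14$ almost surely, then $\mathbb E(W_T-1)^2\lesssim\|h\|^2$.*

*(b) $\nabla J=\mathbb E[RS]$, $\|\nabla J\|\le\frac12$, and $|\operatorname{Rem}(h)|\lesssim\|h\|^2$ for all $h$.*

*Proof.* (a) By (13) and Assumption 1, $\mathbb EV\lesssim\|h\|^2$. The moment $\mathbb EW_T^2$ is at most $(5/4)^T$, so it is finite. Orthogonality of increments and Lemma 1 give

$$\mathbb E(W_T-1)^2=\mathbb E\sum_tW_t^2\,\mathbb E_a(r_t-1)^2\le\mathbb E[W_T^2V]\le2\,\mathbb EV+\tfrac12\mathbb E(W_T-1)^2 .$$

Rearranging proves (a).

(b) By (11) and (13), $V\lesssim CT\|h\|^2$. So part (a) applies on a ball $\|h\|\le h_0$ whose radius does not depend on $\theta$. On this ball write

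$$W_T-1-\langle h,S\rangle=\sum_t(W_t-1)(r_t-1)+\sum_tq_t .$$

By (F1), Cauchy–Schwarz and Doob's inequality, the first sum has $L^1$ norm at most $3\,\mathbb E[\max_t|W_t-1|\sqrt V]\lesssim\|h\|^2$.

For the second sum, use (12) to split $q_t=q_t'+q_t''$ with

$$|q_t'|\lesssim e^{X_t/4}\big(\langle h,\psi_t\rangle^2+h^\top F(s_t)h\big),\qquad|q_t''|\lesssim e^{X_t/4}\|h\|^2/\sqrt T .$$

Since $\mathbb E_aq_t=0$, we may subtract the conditional mean from each part. The centered $q_t'$ have a sum with $L^1$ norm $\lesssim\mathbb E\,h^\top F(\tau)h\le\|h\|^2$. The centered $q_t''$ are orthogonal, so their sum has $L^2$ norm $\lesssim\|h\|^2$.

Hence $|\operatorname{Rem}(h)|\lesssim\|h\|^2$ for $\|h\|\le h_0$, uniformly in $\theta$, and $\nabla J=\mathbb E[RS]$. Apply this estimate in both directions between two nearby points of a line, and add. It follows that the derivative of $J$ along the line is Lipschitz with an absolute constant. Integrating extends the estimate to all $h$.

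Finally, $\langle v,\nabla J\rangle=\mathbb E[(R-\frac12)\langle v,S\rangle]\le\frac12\|v\|$, because $\mathbb E[SS^\top]=\mathbb EF(\tau)\preceq I$. □

Under Assumption 2, (13) gives $V\lesssim C\|h\|^2$. Fix an absolute constant $c_1\le\frac14$ so small that $V\le\frac14$ whenever $\|h\|\le c_1/\sqrt C$.

**Lemma 4.** *Under Assumptions 1–3, let $\zeta$ be $\rho$-diffuse, with $\|\zeta\|^2\le D\rho^2$ almost surely and $\rho\le c_1/\Lambda$. Then*

$$|\mathbb E\operatorname{Rem}(\zeta)|\lesssim\rho^2\Lambda,\qquad\mathbb E\operatorname{Rem}(\zeta)^2\lesssim C\rho^2 .$$

*Proof.* Take $\zeta$ independent of $\tau$, set $h=\zeta$, and write $\mathbb E_\zeta$ for the average over $\zeta$ alone. Let $w=w(\zeta)$ be any weight with $\mathbb E_\zeta w^2\le1$. Since $\|\zeta\|\le c_1/\sqrt C$, Lemma 3(a) gives

$$U:=\mathbb E\,\mathbb E_\zeta\big[w^2(W_T-1)^2\big]\lesssim D\rho^2 .$$

Define the vector martingale $Y_t=\mathbb E_\zeta[w\,\zeta\,(W_t-1)]$. From $W_{t+1}-W_t=W_t(\langle\zeta,\psi_t\rangle+q_t)$ we obtain

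$$\mathbb E_\zeta\big[w(W_T-1-\langle\zeta,S\rangle)\big]=\underbrace{\sum_t\langle Y_t,\psi_t\rangle}_{Z_1}+\underbrace{\sum_t\mathbb E_\zeta[wq_t]}_{Z_2}+\underbrace{\sum_t\mathbb E_\zeta[w(W_t-1)q_t]}_{Z_3}.$$

Each $Z_i$ is a sum of martingale differences, and $|\mathbb E_\zeta[w\operatorname{Rem}(\zeta)]|\le\sum_i(\mathbb EZ_i^2)^{1/2}$.

*The term $Z_1$.* For a unit vector $v$, Cauchy–Schwarz gives $\langle v,Y_T\rangle^2\le\rho^2\,\mathbb E_\zeta[w^2(W_T-1)^2]$. The right side does not depend on $v$, so it also bounds $\|Y_T\|^2$. By Lemma 1 and Assumption 2,

$$\mathbb EZ_1^2=\mathbb E\sum_tY_t^\top F(s_t)Y_t\le C\,\mathbb E\|Y_T\|^2\le C\rho^2U\lesssim\rho^4\Lambda^2 .$$

*The term $Z_2$.* Put $b_t=e^{X_t/4}\big(\|\psi_t\|^2+\operatorname{tr}F(s_t)+\Lambda/\sqrt T\big)$. Minkowski's inequality in an eigenbasis of $F(s_t)$ gives $\mathbb E_\zeta(\zeta^\top F(s_t)\zeta)^2\le C\rho^4(\operatorname{tr}F(s_t))^2$. Together with (12), Definition 1 and $\kappa D=\Lambda$, this yields

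$$\mathbb E_\zeta|q_t|\lesssim\rho^2b_t,\qquad\mathbb E_\zeta q_t^2\lesssim C\rho^4b_t^2 .$$

By (11) and Assumption 2, almost surely,

$$\sum_t\mathbb E_ab_t^2\lesssim C\operatorname{tr}F(\tau)+\Lambda^2\lesssim\Lambda^2 .$$

So $\mathbb EZ_2^2\lesssim\rho^4\Lambda^2$ when $w\equiv1$. For general $w$, Cauchy–Schwarz gives $\mathbb EZ_2^2\lesssim C\rho^4\Lambda^2$.

*The term $Z_3$.* Apply Cauchy–Schwarz in $\zeta$. Then apply Lemma 1 to the martingale $W_t-1$, for each value of $\zeta$, with $A_t=\mathbb E_ab_t^2$. This gives

$$\mathbb EZ_3^2\lesssim C\rho^4\,\mathbb E\sum_t\mathbb E_\zeta\big[w^2(W_t-1)^2\big]\,\mathbb E_ab_t^2\lesssim C\rho^4\Lambda^2U\lesssim\rho^4\Lambda^2,$$

where the last step uses $CU\lesssim\rho^2\Lambda^2\le1$.

Taking $w\equiv1$ proves the first claim. Taking the supremum over $w$ gives $\mathbb E\operatorname{Rem}(\zeta)^2\lesssim C\rho^4\Lambda^2\le C\rho^2$. □

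### A.2 Proof of Theorem 1

Let $x_j=\theta+\sum_{i\le j}\zeta_i$ and $\Delta_j=J(x_j)-J(x_{j-1})$. Condition on the past, take $x_{j-1}$ as the base point, and let $E=\{\|\zeta_j\|^2\le D\rho^2\}$. The vector $\zeta_j\mathbf 1_E$ satisfies the hypotheses of Lemma 4.

Since $\zeta_j$ has conditional mean zero, Lemmas 3(b) and 4 give

$$|\mathbb E\Delta_j|=|\mathbb E\operatorname{Rem}(\zeta_j)|\lesssim|\mathbb E\operatorname{Rem}(\zeta_j\mathbf 1_E)|+\mathbb E\big[\|\zeta_j\|^2\mathbf 1_{E^c}\big]\lesssim\rho^2\Lambda+C\rho^2\lesssim\rho^2\Lambda .$$

Since $J$ is $\frac12$-Lipschitz, we also have

$$\mathbb E\Delta_j^2\lesssim\mathbb E\langle\nabla J(x_{j-1}),\zeta_j\rangle^2+\mathbb E\operatorname{Rem}(\zeta_j\mathbf 1_E)^2+\mathbb E\big[\|\zeta_j\|^2\mathbf 1_{E^c}\big]\lesssim C\rho^2 .$$

Let $B$ be the sum of the conditional means of the $\Delta_j$, and let $M=\sum_j\Delta_j-B$. The increments of $M$ are orthogonal, and the theorem follows. □

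### A.3 Proof of Theorem 2

Let $y=(R-\frac12)S-\nabla J(\theta)$, which has mean zero. We show that $y$ is $\rho_0$-diffuse for an absolute constant $\rho_0\ge2$.

For a unit vector $v$ we have $\mathbb E\langle v,y\rangle^2\le\frac14$. By (F2), Assumptions 1 and 2, and (11),

$$\mathbb E\langle v,S\rangle^4\lesssim\mathbb E\big(v^\top F(\tau)v\big)^2+\sum_t\mathbb E\langle v,\psi_t\rangle^4\lesssim C .$$

Hence $\mathbb E\langle v,y\rangle^4\lesssim C$.

For the tail condition, write $S_{<t}=\sum_{k<t}\psi_k$ and

$$Q=\|S\|^2-\operatorname{tr}F(\tau)=2\sum_t\langle S_{<t},\psi_t\rangle+\sum_t\big(\|\psi_t\|^2-\operatorname{tr}F(s_t)\big).$$

By Lemma 1, the first term has second moment at most $4C\,\mathbb E\|S\|^2\le4CD$. The second has second moment at most $\sum_t\mathbb E\|\psi_t\|^4\lesssim CD$. So $\mathbb EQ^2\lesssim CD$.

Now $\|y\|\le(\|S\|+1)/2$. If $\|y\|^2>4D$, then $\|S\|\ge3\sqrt D$, and therefore $Q\ge\max\{D,\|S\|^2/2\}$. On this event, $\|y\|^2\le\|S\|^2\le2Q^2/D$. It follows that $\mathbb E[\|y\|^2\mathbf 1\{\|y\|^2>4D\}]\lesssim C$, which completes the check.

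Write $\theta'=\bar\theta+\sum_j(\eta/N)y_j$ with $\bar\theta=\theta+\eta\nabla J(\theta)$. Lemma 3(b) gives $|J(\bar\theta)-J(\theta)-\eta g^2|\lesssim\eta^2g^2$. Apply Theorem 1 at $\bar\theta$ with $\rho=\rho_0\eta/N$, and take $c_2=c_1/\rho_0$. □

### A.4 Proof of Theorem 3

**Achievability.** In Algorithm 1, each nonzero move has expected divergence at most $\eta^2(g^2+D/N')/(2K'^2)\le\delta$, in either direction. The final point is the step (2) with $N'$ trajectories. For $c$ small, Theorem 2 gives an expected gain of at least $\eta g^2/2$. Since $N'\asymp KN$ and $K'\asymp K$, this has the order of the right side of (7).

**The hard class.** Let $m=\lfloor C\rfloor$ and $n=\lfloor D/m\rfloor$. Then $m\ge C/2$, $mn\ge D/2$ and $m\sqrt n\ge\Lambda/2$.

An episode has horizon $n$ and begins with a uniform, observed context $i\in\{1,\dots,m\}$. The parameter has $m$ blocks of dimension $n$, and we write $x_i$ for $\sqrt m$ times block $i$. At step $t$ the action is $a_t\sim\mathcal N(x_{i,t},1)$, so the action vector is $a\sim\mathcal N(x_i,I_n)$. The starting point is $0$.

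Both directions of the divergence equal $\frac12\|\theta-\theta'\|^2$. The matrix $F(\tau)$ is $m$ times a projection of rank $n$, and $\operatorname{tr}F(s)=m$. So Assumptions 1–3 hold.

**The bound $g^2$.** Let the return have mean $\frac12(1+\cos(a_0-\alpha))$, where $\alpha\in(0,\pi/2)$ and $\sin\alpha=2\sqrt e\,g$. Then

$$J=\frac12+\frac1{2\sqrt e\,m}\sum_i\cos(x_{i,0}-\alpha),$$

and $\|\nabla J(0)\|=g$. No policy in the class gains more than $(1-\cos\alpha)/(2\sqrt e)\le2\sqrt e\,g^2$.

**A family of returns.** Let $u_1,\dots,u_m$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. In context $i$, the return is Bernoulli with mean

$$\tfrac12+\sqrt e\,g\sin\langle u_i,a\rangle-\tfrac14\mathbf 1\{\|a\|^2>n\}. \tag{14}$$

For $Z\sim\mathcal N(0,I_n)$, put $\Phi(x)=\Pr(\|x+Z\|^2>n)-\Pr(\|Z\|^2>n)$. Then

$$J(\theta)-J(0)=\frac1m\sum_i\Big(g\sin\langle u_i,x_i\rangle-\tfrac14\Phi(x_i)\Big). \tag{15}$$

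The function $\Phi$ is smooth and even, so $\|\nabla J(0)\|=g$. We claim that

$$\Phi(x)\ge\tfrac1{16}\varphi(x),\qquad\varphi(x):=\min\{\|x\|^2/\sqrt n,\,1\}. \tag{16}$$

To see this, put $y=n/2$ and $\mu=\|x\|^2/2$. The variable $\|x+Z\|^2/2$ is a Gamma variable with shape $y+H$, where $H$ is Poisson with mean $\mu$. Raising the shape from $y+k$ to $y+k+1$ raises the probability of exceeding $y$ by

$$p_k=\frac{y^{y+k}e^{-y}}{\Gamma(y+k+1)}=p_0\prod_{j=1}^k\Big(1+\frac jy\Big)^{-1}\ge p_0\,e^{-k(k+1)/n}.$$

Stirling's formula gives $p_0\ge e^{-1/6}/\sqrt{\pi n}$. By Jensen's inequality,

$$\frac{d\Phi}{d\mu}=\mathbb Ep_H\ge p_0\,e^{-(\mu^2+2\mu)/n}.$$

This derivative is always positive, and it is at least $1/(8\sqrt n)$ for $\mu\le\sqrt n/2$. Integrating proves (16).

**Information.** Let $\mathbb P$ be the joint law of $u=(u_i)$ and the learner's whole transcript, including its own randomness. Let $\mathbb Q$ be the same law when the sine term is removed from (14). Under $\mathbb Q$, the transcript is independent of $u$ and the mean return lies in $\{\frac14,\frac12\}$. Whatever actions are taken, each observed return contributes at most $eg^2/(3/16)\le15g^2$ to the divergence. By the chain rule,

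$$D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\le\mathcal I:=15KNg^2 .$$

For fixed $x$ and $\lambda>0$, the symmetry of $u_i$ gives

$$\mathbb E_ue^{\lambda g\sin\langle u_i,x\rangle}=\mathbb E_u\cosh\big(\lambda g\sin\langle u_i,x\rangle\big)\le\exp\min\Big\{\frac{\lambda^2g^2\|x\|^2}{2n},\ \lambda g\Big\}. \tag{17}$$

From now on $x_i$ refers to the output $\theta_K$, and $\mathbb E$ is expectation under $\mathbb P$. An upper bound on the gain averaged over $u$ holds for at least one value of $u$.

**The bound $g^4KN/\Lambda$.** Take $\lambda=\sqrt n/(64g^2)$. Since $g\le1/128$, the right side of (17) is at most $e^{\lambda\varphi(x)/128}$. Therefore

$$f=\lambda\sum_i\big(g\sin\langle u_i,x_i\rangle-\varphi(x_i)/128\big)$$

satisfies $\mathbb E_{\mathbb Q}e^f\le1$. By (F3), $\mathbb Ef\le\mathcal I$. Combining this with (15) and (16),

$$\mathbb E\big[J(\theta_K)-J(0)\big]\le\frac{960\,KNg^4}{m\sqrt n}-\frac1{128\,m}\,\mathbb E\sum_i\varphi(x_i). \tag{18}$$

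In particular, the gain is at most $1920\,KNg^4/\Lambda$.

**The bounds involving $\delta$.** Minkowski's inequality gives $\mathbb E\|\theta_K\|^2\le2K^2\delta$, and $\sum_i\|x_i\|^2=m\|\theta_K\|^2$. By (15) and Cauchy–Schwarz, the gain is at most $g\,\mathbb E\|\theta_K\|\le gK\sqrt{2\delta}$.

Next apply (F3) and (17) to $f=\sum_i\big(\lambda g\sin\langle u_i,x_i\rangle-\lambda^2g^2\|x_i\|^2/(2n)\big)$. For every $\lambda>0$,

$$\mathbb E\big[J(\theta_K)-J(0)\big]\le\frac{\mathcal I}{m\lambda}+\frac{\lambda g^2K^2\delta}n .$$

The best $\lambda$ gives $2gK\sqrt{\mathcal I\delta/(mn)}\le11g^2\sqrt{K^3N\delta/D}$. This proves (i).

**Part (ii).** If the divergence is at least $\delta$, then $\sum_i\|x_i\|^2\ge2m\delta\ge C\delta$. Hence $\sum_i\varphi(x_i)\ge\min\{C\delta/\sqrt n,1\}$. With $K=1$, the right side of (18) is negative once $\min\{C\delta,\sqrt n\}>128\cdot960\,Ng^4$. Since $n\ge D/(2C)$, this holds for a large enough absolute constant $L'$. □

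### A.5 Proof of Theorem 4

Throughout, $S=S(\tau)$ is the score at $\theta_0$, regarded as a fixed function of the trajectory. Applying (9) with $\|v\|^2=1/\nu$ gives $\mathbb E\langle u,S\rangle^4\lesssim\nu^2$ for unit vectors $u$. Choose $\omega=c/\nu$, with $c$ so small that $\omega^2\,\mathbb E\langle u,S\rangle^4\le\frac32$, and set $c_3=c/8$.

For each unit vector $u$, let the return be Bernoulli with mean

$$\tfrac12+\frac{4g}\omega\sin\big(\omega\langle u,S\rangle\big)\in[0,1].$$

Since $z\sin(\omega z)\ge\omega z^2-\omega^3z^4/6$, we have $\langle u,\nabla J(\theta_0)\rangle\ge4g(\frac12-\frac14)=g$. Cauchy–Schwarz and $\mathbb E[SS^\top]\preceq I$ give $\|\nabla J(\theta_0)\|\le4g$.

Draw $u$ uniformly from the sphere. Let $\mathbb P$ be the joint law of $u$ and the transcript, and let $\mathbb Q$ be the same law when returns are fair coins. Each return contributes at most $4(4g)^2\,\mathbb E\langle u,S\rangle^2$ to the divergence, so $D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\le64Ng^2$.

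Fix a policy $\pi'$ with $D_{\mathrm{KL}}(P^{\pi'}\|P_{\theta_0})\le\delta$. For a unit vector $v$ and $\lambda_0=\sqrt{(1+\delta)/\nu}$, (F3) and (9) give

$$\mathbb E_{\pi'}|\langle v,S\rangle|\le\frac{\delta+\ln4+\nu\lambda_0^2}{\lambda_0}\le3\sqrt{\nu(1+\delta)} .$$

The gain of $\pi'$ is

$$f_{\pi'}(u)=\frac{4g}\omega\big(\mathbb E_{\pi'}-\mathbb E_{\theta_0}\big)\sin\big(\omega\langle u,S\rangle\big).$$

It is odd in $u$, so it has mean zero. By the preceding estimate it is Lipschitz with constant $\ell=16g\sqrt{\nu(1+\delta)}$.

Under $\mathbb Q$, the output $\pi'$ is independent of $u$. So (F3) and (F4) give

$$\mathbb E_{\mathbb P}f_{\pi'}(u)\le\inf_{\lambda>0}\Big(\frac{64Ng^2}\lambda+\frac{\lambda\ell^2}d\Big)=256\,g^2\sqrt{\frac{\nu N(1+\delta)}d}.$$

Some $u$ attains at most this average. □

## B ALGORITHM

**Algorithm 1** Gradient step with the minimax trust region

**Input:** $\theta_0$, batch size $N$, number of batches $K$, threshold $\delta$, the numbers $g,C,D$, and a small absolute constant $c\le1$.

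1. Set $N'=\lceil K/2\rceil N$ and $K'=K-\lceil K/2\rceil+1$.
2. Collect the first $\lceil K/2\rceil$ batches at $\theta_0$, and form $\hat g$ from these $N'$ trajectories as in (2).
3. Set
$$\eta=c\,\min\Big\{1,\ \frac{N'g^2}{\sqrt{CD}},\ K'\sqrt{\frac{\delta}{g^2+D/N'}}\Big\}.$$
4. In each of the last $K'$ updates, add $\eta\hat g/K'$ to the parameter.

## C THE LONG-HORIZON REGIME

In a mixing MDP, an episode may linger at one state with small probability, so Assumption 2 need not hold surely with a small $C$. The following lemma allows for this.

**Lemma 5.** *Suppose that Assumptions 1 and 3 hold, and that Assumption 2 fails with probability at most $\beta$ under each $P_\theta$. Then there is a parameter, equal to the step (2) with probability at least $1-N\beta$, for which Theorem 2 holds with $O(N\sqrt\beta)$ added to the bound on $|B|$ and $O(N\beta)$ added to the bound on $\mathbb EM^2$.*

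*Proof.* At a given base point, let $t^*$ be the first $t$ at which $\sum_{k\le t}F(s_k)$ violates either bound of Assumption 2, with $t^*=T$ if there is none. Then $\{t^*\le t\}\in\mathcal F_t$ and $\Pr(t^*<T)\le\beta$.

For $t\ge t^*$, replace $r_t$ by $1$, and replace $\psi_t$ and $F(s_t)$ by $0$. Mark the resulting quantities with a tilde. They satisfy Assumption 2 surely, so the proofs of Lemmas 3(a) and 4 apply to

$$\widetilde{\operatorname{Rem}}(h)=\mathbb E\big[R(\tilde W_T-1-\langle h,\tilde S\rangle)\big].$$

Let $\|h\|\le c_1/\sqrt C$. The law with density $\tilde W_T$ agrees with $P_{\theta+h}$ on $\{t^*=T\}$. Their total variation distance is therefore at most $\mathbb E[\tilde W_T\mathbf 1\{t^*<T\}]\lesssim\sqrt\beta$. Cauchy–Schwarz also gives $\mathbb E|\langle h,S-\tilde S\rangle|\le\|h\|\sqrt\beta$. Hence $|\operatorname{Rem}(h)-\widetilde{\operatorname{Rem}}(h)|\lesssim\sqrt\beta$, and the proof of Theorem 1 goes through with the stated additions.

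Finally, form the step (2) from the $\tilde S_j$. This changes it with probability at most $N\beta$. The check of Definition 1 in Appendix A.3 applies to $\tilde S$. The mean of the step moves by at most $\eta\sqrt\beta\le N\sqrt\beta$, which changes $J(\bar\theta)$ by no more than that amount. □

Now fix $d$, $N$, $g$ and $\delta$, and let $T\to\infty$. Suppose that Assumption 1 holds in coordinates where $\|\psi\|=O(T^{-1/2})$ and $\|\nabla^2\ln\pi_\theta\|=O(1/T)$. This is the scaling of a fixed smooth policy class. Suppose also that the states are geometrically $\alpha$-mixing, uniformly in $\theta$, which is the type of mixing assumed by Bouftini and Benzaouia [2026].

Each entry of $F(\tau)$ is a sum of $T$ terms of size $O(1/T)$ with geometrically decaying covariances, so its variance is $O(1/T)$. By Chebyshev's inequality, $F(\tau)\preceq2I$ outside an event of probability $\beta=O(1/T)$. Take $C=2$ and $D=2d$. Assumption 3 then holds for large $T$, and the extra terms in Lemma 5 vanish in the limit.

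It remains to check the exponential moment in (9). For $\|v\|^2\le1+\delta$ and large $T$, we have $|\langle v,\psi_t\rangle|\le1$. The inequality $e^z\le1+z+z^2$ and the bound $\tilde F(\tau)\preceq2I$ give $\mathbb Ee^{|\langle v,\tilde S\rangle|}\le2e^{2\|v\|^2}$. The event $\{t^*<T\}$ contributes at most $\sqrt\beta\,(\mathbb Ee^{2|\langle v,S\rangle|})^{1/2}$, which tends to zero by the Azuma–Hoeffding bound. So the moment condition holds with $\nu=2$ for large $T$. The comparison in Section 4.2 therefore applies to every such class whose Fisher matrix at $\theta_0$ is at least $\frac12I$.
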